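# Mutual Learning for Long-Tailed Diffusion Models: Increasing Schedules Can Only Copy, and a Decreasing Schedule Is Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual learning pulls the score of each class toward the scores of other classes, with a weight that is commonly meant to grow with the noise level. For unrestricted score networks, we compute exactly what an equilibrium of such an objective generates, and find that the weight should move in the opposite direction. Under any non-decreasing schedule, no set of novel samples is more likely under the class-conditional sampler than under the unconditional one. In contrast, one decreasing power-law schedule is locally minimax optimal for all classes at once. Suppose the data have intrinsic dimension $k$ and Lipschitz log class probabilities. A class with $n_y$ of the $N$ examples is then learned at noise level $\alpha$ with KL error $O(n_y^{-2/(k+2)}+\alpha^{-k/2}/N)$, whereas separate training can cost $\min\{1,\alpha^{-k/2}/n_y\}$. The bound has no logarithmic factors, requires no smoothness of the data distribution, and does not depend on the ambient dimension or the number of classes.

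## 1 Introduction

A long-tailed dataset has a few well-sampled head classes and many poorly sampled tail classes. A natural remedy is to let the classes share their scores. The paper [1] formalizes this as a mutual learning game and bounds the worst-class KL error by $O(\epsilon+1)$. That bound increases with the strength of mutual learning, so it does not show that sharing helps.

The authors of [1] ask how the mutual term should be weighted across noise levels, how peers should be chosen, whether head classes suffer, and whether the constant error can be removed. They also conjecture that all classes benefit under some notion of similarity. Behind these questions lies a single one:

*Can head classes teach a diffusion model to generate tail samples it has never seen, and how many tail examples does this take?*

We answer it for networks rich enough to represent any score. Such networks have no inductive bias, so any generalization must come from the objective. Our main results are the following.

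1. **The exact sampling law.** We give an instance of the objective of [1], with an explicit choice of peers, whose equilibrium has a closed form. We compute the law of its sampler for every schedule (Propositions 1 and 2).

2. **Increasing schedules only copy.** Off the training set, the class-conditional output is dominated by the unconditional law. At every sample size, the model is no better in KL than one that ignores the label. Related bounds hold for the two-class game with the uniform peers of [1] (Theorem 1).

3. **A decreasing schedule is optimal for every class.** The weight $t^{-1-k/2}$ attains a class-by-class rate that no estimator can improve (Theorems 2 and 3). Given an exact unconditional model, a decreasing schedule is also consistent for every compactly supported distribution.

## 2 Related Works

**Long-Tailed Learning for Diffusion Models.** Class-balancing diffusion [2] penalizes disagreement between labels with a weight proportional to the time step. Oriented calibration [3] shares denoising targets between head and tail. The game in [1] adapts deep mutual learning [4] and follows [2] in aiming the mutual term at high noise. These works give no statistical rate that improves on separate training.

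**Transfer in Diffusion Models.** Minimax theory for a single distribution goes back to [5]. Density-ratio guidance is proposed in [6], and score differences are estimated in [7], where the upper and lower rates differ.

The closest result is that of Yang and Madrid Padilla [8], who fit a pooled score and then a group offset. Their bound, like ours, adds a pooled term and a group term. They assume a Besov density bounded above and below on a cube, an overlap constant independent of the group's frequency, and a compositional form for the time-dependent offset. They establish transfer by comparing upper bounds. We allow singular data and overlap ratios as large as the inverse class frequency, and we prove matching lower bounds around every instance. Their analysis exploits higher smoothness, which ours does not.

Using other data at low noise has empirical precedent. SDEdit [9] noises an example and denoises it with a pretrained model. Ambient Diffusion Omni [10] trains on out-of-distribution images at low noise, although its bias–variance analysis concerns high noise.

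**Training and Sampling.** Exact minimizers of the unregularized loss memorize [11]. Label noise is known to mix class scores [12], and Feynman–Kac weights have been used to correct combined scores [13]. We use Girsanov's theorem as in [14], and Assouad's method [15]. The way our schedule adapts to location resembles variable-bandwidth kernel estimation [16].

## 3 Basics of Score-Based Diffusion Generative Models

**Notations.** The data $(x_i,y_i)_{i\le N}$ are i.i.d. from a law $\Pi$ on $\mathbb R^d\times\mathcal Y$, with $|\mathcal Y|=K\ge2$. The feature marginal $\mu$ has compact support $\mathcal X$, scaled to have diameter at most one. Put
$$\eta_y(x)=\Pi(y\mid x),\qquad \pi_y=\int\eta_y\,d\mu>0,\qquad n_y=N\pi_y,\qquad P^y=\eta_y\mu/\pi_y .$$
Let $\hat\mu^y=N^{-1}\sum_{i:y_i=y}\delta_{x_i}$, with mass $\hat\pi_y$ and support $S_y$, and let $\hat\mu=\sum_y\hat\mu^y$. The density of $\mathcal N(0,tI)$ is $\phi_t$. For a finite measure $\nu$ we write $\nu_t=\nu*\phi_t$. Balls $B(x,r)$ are closed, and $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

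### 3.1 Forward and Backward Processes

The forward process is $X_t=X_0+W_t$, where $W$ is a Brownian motion. The Ornstein–Uhlenbeck process of [1] reduces to it by rescaling space and time. We write $\mathbb F^\nu$ for its path law when $X_0\sim\nu$.

Given a score $s$, the sampler runs from $t=T\ge1$ downward. With $\bar X_u=X_{T-u}$, it solves
$$d\bar X_u=s(T-u,\bar X_u)\,du+d\bar W_u. \tag{1}$$
If $s=\nabla\log\nu_t$ and $X_T\sim\nu_T$, its path law is $\mathbb F^\nu$ [17]. We denote the law of the sampler at level $t$ by $q_t$. The law $q_0$ is that of $\lim_{t\downarrow0}X_t$, with a failure symbol as output if the limit does not exist.

### 3.2 Training via Denoising Score Matching

Up to an additive constant, the denoising loss of class $y$ at level $t$ is $\int|s-\nabla\log\hat\mu^y_t|^2\hat\mu^y_t$ [18]. Its unrestricted minimizer reproduces $S_y$.

## 4 Long-Tailed Learning

### 4.1 The Mutual Learning Game

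Player $y$ chooses a measurable score $s_y$ to minimize
$$\mathcal L^y=\frac12\int\lambda(t)\int\Big[|s_y-\nabla\log\hat\mu^y_t|^2\,\hat\mu^y_t+c(t)\,\mathbb E_{y'\sim Q}|s_y-s_{y'}|^2\,\nu_t\Big]dz\,dt. \tag{2}$$
Minimization is understood separately at each $t$. After division by $\hat\pi_y$, this is the objective of [1, Eqs. (9)–(10)] with $\beta_y\omega(t)/\lambda(t)=c(t)/\hat\pi_y$.

A *schedule* is a positive, continuous, piecewise $C^1$ function on $(0,T]$ with $t\log c(t)\to0$ as $t\downarrow0$. We consider two choices of the input law $\nu$ and the peer distribution $Q$.

- **Peer game.** Here $\nu=\hat\mu$, so the input is a noised training example. The peer $y'$ is that example's label with probability $1/(1+Kc(t))$, and is uniform otherwise.
- **Teacher game.** Here $\nu$ is any compactly supported probability measure, and the only peer is the unconditional score $\nabla\log\nu_t$. The case $\nu=\mu$ models an unconditional network that has already generalized.

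For the negative result we also treat the choices made in [1], namely uniform $Q$ and a common $\beta$.

- **Uniform game.** There are two classes, with frequencies $\pi_1<\pi_2$. The tail has empirical law $\hat P$ on a finite set $S$. The head has an exactly known, compactly supported law $H$. The player with law $P\in\{\hat P,H\}$ minimizes $\int|s-\nabla\log P_t|^2P_t+b(t)\int|s_1-s_2|^2p_t$, where $b$ is a schedule. The inputs are either *pooled*, $p=\pi_1\hat P+\pi_2H$, or the player's *own*, $p=P$, as in [1, Eq. (12)]. Sampling starts from $H_T$.

### 4.2 The Nash Equilibrium and Its Sampling Law

**Proposition 1.** *The peer game and the teacher game each have a unique equilibrium, up to null sets:*
$$s_y(t,\cdot)=\nabla\log\big(\hat\mu^y_t+c(t)\nu_t\big).$$

We start the class-$y$ sampler from the law proportional to $\hat\mu^y_T+c(T)\nu_T$, and call its path law $\mathbb S^y$.

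**Proposition 2.** *Let $h_t=\hat\mu^y_t/\nu_t$. On paths indexed by $[\alpha,T]$, with $\alpha>0$,*
$$\frac{d\mathbb S^y}{d\mathbb F^\nu}=\frac{h_\alpha(X_\alpha)+c(\alpha)}{\hat\pi_y+c(T)}\exp\left(\int_\alpha^T\frac{c'(t)\,dt}{h_t(X_t)+c(t)}\right). \tag{3}$$
*Hence, for every compactly supported $P$,*
$$D_{KL}(\mathbb F^P\|\mathbb S^y)=\mathbb E_{\mathbb F^P}\left[\log\frac{(\hat\pi_y+c(T))P_\alpha}{\hat\mu^y_\alpha+c(\alpha)\nu_\alpha}(X_\alpha)-\int_\alpha^T\frac{c'(t)\,dt}{h_t(X_t)+c(t)}\right]. \tag{4}$$

Both proofs are in Appendix A.

## 5 Main Results

Our first theorem holds for every training set.

**Theorem 1 (Increasing schedules only copy).**

1. *In the peer or teacher game, let $D=\int_0^T\max\{-c'/c,0\}\,dt$ be finite. Thus $D=0$ if $c$ is non-decreasing. Then $q^y_t\le e^D(\nu_t+\hat\mu^y_t/c(t))$ for $t>0$, and*
$$q_0^y(E)\le e^D\nu(E)\quad\text{for every Borel }E\subset\mathbb R^d\setminus S_y. \tag{5}$$
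*If $\nu=\mu$ and $P^y$ has no atoms, then $D_{KL}(P^y\|q^y_0)\ge D_{KL}(P^y\|\mu)-D$.*

2. *In the uniform game with pooled inputs and non-decreasing $b$, the tail sampler satisfies $q_0(E)\le H(E)^{1-\pi_1/\pi_2}$ for every Borel $E\subset\operatorname{supp}H\setminus S$.*

3. *In the uniform game with own inputs and any schedule, the tail sampler satisfies $q_0(\operatorname{supp}H\setminus S)=0$.*

Rates require a notion of similarity between classes.

**Assumption 1.** *There are $k>0$ and $a,L\ge1$ such that $a^{-1}r^k\le\mu(B(x,r))\le ar^k$ for all $x\in\mathcal X$ and $0<r\le1$, and each $\log\eta_y$ is $L$-Lipschitz on $\mathcal X$.*

**Remark 1.** The support may be a manifold or a fractal, and the density on it need not be continuous. The second condition holds when labels follow a softmax with $L/2$-Lipschitz logits. Class probabilities may vary by a factor $e^L$, so classes may be nearly separated.

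Define a schedule, common to all classes, by
$$c^\star(t)=\frac{1}{NL^2\min\{t,L^{-2}\}^{1+k/2}}. \tag{6}$$
With $\rho=2/(k+2)$, define the rates
$$R_y(\alpha)=\mathbb E_{P^y}\min\left\{1,\Big(\frac{L^k}{N\eta_y}\Big)^{\rho},\frac1{N\eta_y\alpha^{k/2}}\right\}+\frac1{N\alpha^{k/2}},\qquad R^0_y=\mathbb E_{P^y}\min\left\{1,\Big(\frac{L^k}{N\eta_y}\Big)^\rho\right\}.$$
From now on, $C$ denotes constants that depend only on $a$ and $k$. As in [1], the error at an early stopping level $\alpha$ is measured against $P^y_\alpha$.

**Theorem 2 (A decreasing schedule learns every class).** *Use the schedule $c^\star$.*

1. *Under Assumption 1, for $N^{-2/k}\le\alpha\le L^{-2}$ and every $y$, the peer game satisfies*
$$\mathbb E\,D_{KL}(P^y_\alpha\|q^y_\alpha)\le C\big(R_y(\alpha)+L^k/n_y\big).$$

2. *Under Assumption 1, the teacher game with $\nu=\mu$ satisfies $\mathbb E\,D_{KL}(P^y\|q^y_0)\le C(R_y^0+L^k/n_y)$.*

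3. *Drop Assumption 1. In (6), take $k=d$ and $L=L_N\to\infty$ with $L_N^d/N\to0$. Then the teacher game with $\nu=\mu$ satisfies $\mathbb E\,D_{KL}(P^y\|q_0^y)\to0$ for every $\Pi$ and $y$.*

The term $L^k/n_y=\mathbb E_{P^y}[L^k/(N\eta_y)]$ is absorbed by the rate once $N\min_{\mathcal X}\eta_y\ge L^k$.

For the lower bound, let $\mathcal U(\Pi)$ consist of the laws that have density in $[1/2,2]$ with respect to $\Pi$ and satisfy Assumption 1 with constants $(2a,2L)$. The rates vary by at most constant factors over this set.

**Theorem 3 (Local minimax lower bounds).** *Let $\Pi$ satisfy Assumption 1, and fix $y$. The risk of an estimator is the supremum over $\mathcal U(\Pi)$ of its expected KL error for class $y$. In parts 1 and 2, let $N^{-2/k}\le\alpha\le(CL^2)^{-1}$.*

1. *Every estimator of $P^y_\alpha$ from the $N$ labeled examples has risk at least $R_y(\alpha)/C$.*

2. *Every estimator of $P^y_\alpha$ from $\lfloor n_y\rfloor$ examples of class $y$ alone has risk at least $R_y^{sep}(\alpha)/C$, where*
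$$R^{sep}_y(\alpha)=\mathbb E_{P^y}\min\{1,(N\eta_y\alpha^{k/2})^{-1}\}\ge R_y(\alpha)/2.$$

3. *If $\eta_y\le1/2$, every estimator of $P^y$ from the labeled examples and the exact marginal has risk at least $R^0_y/C$.*

**Corollary 1 (Worst-class error).** *In Theorem 2(1), suppose $n_*=\min_yn_y\ge L^k$. Then*
$$\max_y\mathbb E\,D_{KL}(P^y_\alpha\|q^y_\alpha)\le C\left[\min\left\{\Big(\frac{L^k}{n_*}\Big)^{\frac2{k+2}},\frac1{n_*\alpha^{k/2}}\right\}+\frac1{N\alpha^{k/2}}\right].$$

This follows from Jensen's inequality and $\mathbb E_{P^y}[1/\eta_y]=1/\pi_y$. Theorem 3(1), applied with constant class probabilities, shows that the order cannot be improved.

**Remark 2 (Initialization and approximate training).** Translate so that $0\in\mathcal X$. By the chain rule, starting from $\mathcal N(0,TI)$ adds at most $1/(2T)$ to the upper bounds.

Next, consider the teacher game with $\lambda=1$ and $c$ non-increasing. Let $s$ be a locally Lipschitz score of linear growth whose loss on $[\alpha,T]$ exceeds the unrestricted minimum by $\hat\pi_y\Delta$. This excess equals $\frac12\iint|s-s_y|^2(\hat\mu_t^y+c\nu_t)$, and (3) gives $\hat\pi_yq^y_t\le\hat\mu^y_t+c\nu_t$. By Girsanov's theorem, the output of $s$ is within squared Hellinger distance $\Delta$ of $q^y_\alpha$.

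### 5.1 Proof Sketch

If $c'\ge0$, the integral in (3) is at most $\log(c(T)/c(\alpha))$. The density is then at most $1+h_\alpha/c(\alpha)$, and the second term disappears away from the training set as $\alpha\downarrow0$. This gives Theorem 1(1). The uniform game is handled by an Itô inequality in place of the identity (Appendix B).

For Theorem 2, identity (4) removes all gradients from the error. What remains is $(h_t+c)^{-1}$, where $h_t$ is a kernel regression estimate of $\eta_y$. The error becomes an integral over $c$ of a bias term and a variance term, and (6) balances them for every value of $\eta_y$. A Gaussian bound on the denoising posterior keeps the constants free of $d$ (Appendix C).

For Theorem 3, we perturb $\Pi$ by bumps whose radii follow the same balance, and show that they remain visible after noising (Appendix D).

### 5.2 Interpretation and Implications for Long-Tailed Learning

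Suppose a tail class occupies a region of its own and the teacher is exact. By (5), a non-decreasing schedule produces a novel point of that region with probability at most $\pi_y$. Raising this probability to $1-o(1)$ requires $e^D\ge(1-o(1))/\pi_y$. The rarer the class, the further the schedule must fall.

Under $c^\star$, the sampler follows its own class while $c^\star(t)\ll\eta_y$ and follows the pooled data afterward. The handover occurs when $L^2t\approx1/(N\eta_yt^{k/2})$, which is the optimal bandwidth for that class at that location. One schedule therefore serves all classes without knowing their frequencies.

The cost of fine resolution, $\alpha^{-k/2}$, is spread over all $N$ examples. The number of tail examples sufficient for error $\epsilon$ is $O(L^k\epsilon^{-1-k/2})$, however small $\alpha$ is. Since $R_y\le2R_y^{sep}$, no class loses more than a constant factor and the term $L^k/n_y$ against the best separate estimator.

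## 6 Discussion

**Choice of $\lambda(t)$ and $\omega(t)$.** Only their ratio affects the equilibrium. Theorem 1(1)–(2) concerns the principle, stated in [1], that mutual learning should dominate at high noise. The particular weights in [1, Appendix C] have a non-monotone ratio. The empirical loss of [1] uses own inputs, and Theorem 1(3) covers that loss for every schedule.

For decreasing schedules with fixed endpoints, (4) depends on the schedule only through $\int\mathbb E(h_{t(c)}+c)^{-1}dc$. The integrand can be estimated on held-out examples, which suggests a way to tune $t(c)$.

**Limitations.** The results concern unrestricted equilibria and the continuous-time stochastic sampler. Restricted architectures or early-stopped training can generalize for other reasons, so Theorem 1 does not contradict the experiments in [1, 2]. The positive results use pooled inputs, weights $\beta_y\propto1/\hat\pi_y$ and non-uniform peers; we do not prove them for uniform $Q$. The schedule (6) requires $k$ and $L$, and the rate deteriorates with $k$, as Theorem 3 shows it must. We report no experiments.

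## A Equilibrium and Sampling Law

Every equilibrium score below has the form $(e(t,z)-z)/t$, with $e$ bounded and smooth in $z$. So (1) is well posed on $[\alpha,T]$. Any two such drifts differ by a bounded function there, and Girsanov's theorem applies.

**Proof of Proposition 1.** At each $(t,z)$ the loss is a strictly convex quadratic in $s_y(t,z)$. Put $h^y=\hat\mu^y_t/\nu_t$, $v_y=s_y-\nabla\log\nu_t$ and $\bar v=\mathbb E_{y'\sim Q}v_{y'}$. The equilibrium conditions are
$$(h^y+c)v_y=\nabla h^y+c\bar v.$$
In the teacher game, $\bar v=0$. In the peer game, $\sum_yh^y=1$ and $Q(y\mid z)=(h^y+c)/(1+Kc)$. Summing the conditions gives $(1+Kc)\bar v=Kc\bar v$, so again $\bar v=0$. Thus $v_y=\nabla\log(h^y+c)$, and this profile does satisfy the conditions. ∎

**Proof of Proposition 2.** Both $\hat\mu^y_t$ and $\nu_t$ solve the heat equation, so $\partial_th=\frac12\Delta h+\nabla\log\nu_t\cdot\nabla h$. Under $\mathbb F^\nu$, in backward time, it follows that
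$$dh=\nabla h\cdot d\bar W. \tag{7}$$
Let $M=\int dh/(h+c)$, integrated from level $T$ to level $\alpha$. By Girsanov's theorem, the required density is
$$\frac{h_T+c(T)}{\hat\pi_y+c(T)}\exp\Big(M-\frac12\langle M\rangle\Big).$$
Itô's formula gives
$$\log\frac{h_\alpha+c(\alpha)}{h_T+c(T)}=M-\frac12\langle M\rangle-\int_\alpha^T\frac{c'\,dt}{h_t+c},$$
which proves (3). Since $d\mathbb F^P/d\mathbb F^\nu=(P_\alpha/\nu_\alpha)(X_\alpha)$, identity (4) follows. ∎

## B Proof of Theorem 1

**Part 1.** Since $h\ge0$, the integral in (3) is at most
$$\int_\alpha^T\max\{c'/c,0\}\,dt\le\log\frac{c(T)}{c(\alpha)}+D.$$
So (3) is at most $e^D(1+h_\alpha(X_\alpha)/c(\alpha))$, which gives the bound on $q^y_\alpha$.

Let $E$ be compact and disjoint from $S_y$. Let $O$ be an open neighborhood of $E$ at distance $r>0$ from $S_y$. Then $\hat\mu_t^y(O)/c(t)\le2^{d/2}e^{-r^2/(4t)}/c(t)\to0$. By Fatou's lemma,
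$$q^y_0(E)\le\liminf_{t\downarrow0}q^y_t(O)\le e^D\nu(\bar O).$$
Shrinking $O$ and using inner regularity proves (5). For the last claim, $P^y(S_y)=0$, and off $S_y$ the measure $q_0^y$ has $\mu$-density at most $e^D$.

**Preparation for parts 2 and 3.** Put $h=\hat P_t/H_t$ and $v_i=s_i-\nabla\log H_t$. Equation (7) holds under $\mathbb F^H$. Suppose a path converges to $x\in\operatorname{supp}H\setminus S$, and let $r=\operatorname{dist}(x,S)$. Once $|X_t-x|\le r/4$,
$$h_t(X_t)\le\frac{e^{-5r^2/(32t)}}{H(B(x,r/4))}. \tag{8}$$

**Part 2.** With $g=b(t)(\pi_1h+\pi_2)$, the equilibrium conditions are $hv_1+g(v_1-v_2)=\nabla h$ and $v_2=g(v_1-v_2)$. Hence
$$v_1=\frac{\nabla h}{G(t,h)},\qquad G(t,h)=h+\frac g{1+g}.$$
The function $G$ is non-decreasing in $t$. Also $\partial_hG=1+b\pi_1/(1+g)^2\le1+\delta$, where $\delta=\pi_1/(4\pi_2)$.

Let $M=\int dh/G$, so that the sampler has density $Z=e^{M-\langle M\rangle/2}$ with respect to $\mathbb F^H$. The function $\Phi(t,h)=\int_0^hdu/G(t,u)$ is non-negative and non-increasing in $t$. With $\theta=(1+\delta)/2$, Itô's formula gives
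$$M-\theta\langle M\rangle\le\Phi(\alpha,h_\alpha)-\Phi(T,h_T)\le h_\alpha/G(\alpha,0).$$
Set $p=\theta^2/\delta>1$. Direct expansion shows that
$$p\log Z=\Big(\theta M-\frac{\theta^2}2\langle M\rangle\Big)+(p-\theta)\big(M-\theta\langle M\rangle\big).$$
The exponential of the first bracket has mean one. Therefore $\mathbb E[Z^p;\,h_\alpha\le\epsilon G(\alpha,0)]\le e^{p\epsilon}$. By Hölder's inequality, the sampler gives the event $\{X_\alpha\in O,\ h_\alpha\le\epsilon G(\alpha,0)\}$ probability at most $e^\epsilon H_\alpha(O)^{1-1/p}$.

Let $E\subset\operatorname{supp}H\setminus S$ be compact and let $O\supset E$ be open. By (8) and $t\log b(t)\to0$, every path converging to a point of $E$ lies in this event for all small $\alpha$. Apply Fatou's lemma, let $\epsilon\downarrow0$, and finish as in part 1. The claim follows because $1/p\le4\delta=\pi_1/\pi_2$.

**Part 3.** The conditions are now $v_1+b(v_1-v_2)=\nabla\log h$ and $v_2=b(v_1-v_2)$. So $v_1=w\nabla\log h$, with $w=(1+b)/(1+2b)>1/2$. Under the tail sampler,
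$$d\log h=\nabla\log h\cdot d\bar W+(w-\tfrac12)|\nabla\log h|^2du.$$
A continuous local martingale is a time-changed Brownian motion, so almost surely it does not tend to $-\infty$. Neither does $\log h$, whose drift is non-negative. By (8), convergence to a point of $\operatorname{supp}H\setminus S$ has probability zero. ∎

## C Proof of Theorem 2

Fix $y$ and write $P,\eta,\pi$ for $P^y,\eta_y,\pi_y$. Let $\kappa(x,z)=\phi_t(z-x)/\mu_t(z)$. Given $X_t=z$, draw $X'$ from the posterior $\kappa(x',z)\mu(dx')$, conditionally independently of $X_0$. Put $\eta_t(z)=\mathbb E[\eta(X')\mid X_t=z]$, so that $P_t=\eta_t\mu_t/\pi$.

Unless indicated otherwise, $X_0\sim P$, and $(X_0,X_t,X')$ is independent of the training data. We write $\mathbb E_\mu$ when $X_0\sim\mu$. In that case $(X_0,X')$ is exchangeable.

### C.1 A Dimension-Free Bound on the Posterior

**Lemma 1.** *Under Assumption 1, for $x\in\mathcal X$, $t\le1$ and $p,\gamma\ge0$,*
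$$\mathbb E\big[\kappa(X',X_t)^pe^{\gamma|X'-x|/\sqrt t}\,\big|\,X_0=x\big]\le C_{p,\gamma}\,t^{-pk/2}.$$

*Proof.* Restrict $\mu$ to $B(u,\sqrt t)$, for $u\in\mathcal X$, and apply Jensen's inequality. This gives a vector $\delta_u$ with $|\delta_u|\le1$ such that, for all $z$,
$$\mu_t(z)\ge\mu(B(u,\sqrt t))\,\phi_t(z-u)\exp\big(\langle z-u,\delta_u\rangle/\sqrt t-1/2\big). \tag{9}$$
With $r=|x-x'|/\sqrt t$, the expectation in the lemma equals
$$\int e^{\gamma r}\int\frac{\phi_t(z-x)\phi_t(z-x')^{p+1}}{\mu_t(z)^{p+1}}\,dz\,\mu(dx').$$
In the denominator, use (9) at $u=x$ with power $1/2$ and at $u=x'$ with power $p+1/2$. Note that
$$\sqrt{\phi_t(z-x)\phi_t(z-x')}=e^{-r^2/8}\phi_t\Big(z-\frac{x+x'}2\Big).$$
The inner integral is therefore at most $C_pt^{-(p+1)k/2}e^{-r^2/8+(p+1)r/2}$. Sum over the shells $j-1\le r<j$, whose masses are at most $aj^kt^{k/2}$. ∎

### C.2 Decomposition of the Error

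Let $c_1=L^k/N$, $c_\alpha=c^\star(\alpha)$ and $\Lambda=N\alpha^{k/2}$. For $t\le L^{-2}$ we use $c=c^\star(t)$ as the variable of integration. Then
$$L^2t=(c_1/c)^\rho=\frac1{cNt^{k/2}},\qquad c_1^\rho c_\alpha^{1-\rho}=\frac1\Lambda. \tag{10}$$
At the point $X_t$, define
$$A=\nu_t/\mu_t,\qquad U=(\hat\mu^y_t+c\nu_t)/\mu_t,\qquad m=\eta_t+c.$$
Given $X_t$, the means of $A$ and $U$ are $1$ and $m$. Moreover $U\ge cA$ and $(h_t+c)^{-1}=A/U$.

At level $\alpha$,
$$\log\frac{P_\alpha}{\mu_\alpha U}=\log\frac mU-\log\pi-\int_0^{c_\alpha}\frac{dc}{\eta_\alpha+c}.$$
Under $\mathbb E_\mu$, we have $\eta_t(X_t)=\mathbb E_\mu[\eta(X_0)\mid X_s,\ s\ge t]$. So for fixed $c$, concavity shows that
$$\mathbb E\frac1{\eta_t+c}=\frac1\pi\mathbb E_\mu\frac{\eta_t}{\eta_t+c}\quad\text{is non-decreasing in }t\ge0, \tag{11}$$
where $\eta_0=\eta$. Also $\mathbb E\log(\hat\pi_y+c_1)\le\log\pi+c_1/\pi$. Substituting into (4) gives
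$$\mathbb E D_{KL}(\mathbb F^P\|\mathbb S^y)\le\frac{c_1}\pi+\mathcal E+\int_{c_1}^{c_\alpha}\big(\mathcal B(c)+\mathcal V(c)\big)dc, \tag{12}$$
where
$$\mathcal E=\mathbb E\log\frac mU\Big|_{t=\alpha},\qquad \mathcal B=\mathbb E\Big[\frac1m-\frac1{\eta(X_0)+c}\Big],\qquad\mathcal V=\mathbb E\Big[\frac AU-\frac1m\Big].$$
By data processing, (12) also bounds the error of $q^y_\alpha$.

### C.3 Bias and Variance

Write $\eta=\eta(X_0)$, $\eta'=\eta(X')$ and $\ell=L|X_0-X'|$. Jensen's inequality and exchangeability give
$$\mathcal B\le\frac1\pi\mathbb E_\mu\Big[\frac\eta{\eta'+c}-\frac\eta{\eta+c}\Big]=\frac1{2\pi}\mathbb E_\mu\frac{(\eta-\eta')^2}{(\eta+c)(\eta'+c)}.$$
The last fraction is at most $\eta^2\ell^2e^{3\ell}/(\eta+c)^2$. Since $L\sqrt t\le1$, Lemma 1 yields
$$\mathcal B\le CL^2t\;\mathbb E\frac\eta{(\eta+c)^2}. \tag{13}$$

For the variance, use the identity
$$\frac AU-\frac1m=\frac{mA-U}{m^2}+\Big(\frac AU-\frac1m\Big)\Big(1-\frac Um\Big).$$
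The first term has mean zero. If $U\ge m/2$, the second is at most $\frac2c|A-U/m|\,|1-U/m|$. Otherwise it is at most $\frac2c(1-U/m)^2$, because $A/U\le1/c$. Thus
$$\mathcal V\le\frac1c\,\mathbb E\big[(A-1)^2+3(U/m-1)^2\big]. \tag{14}$$

Consider the peer game. Given $X_t$, both $A$ and $U/m$ are averages of $N$ i.i.d. non-negative variables of mean one. The summands are $\kappa(x_i,X_t)$ and $\kappa(x_i,X_t)(\mathbf 1\{y_i=y\}+c)/m$. Their second moments are at most $NV$ and $2NV$, where
$$V=\frac1N\mathbb E\Big[\kappa(X',X_t)\Big(1+\frac{\eta'}{m^2}\Big)\Big|\,X_t\Big].$$
Let $\|\cdot\|_p$ denote the $L^p$ norm conditional on $X_0$. We have $\eta'\le\eta e^\ell$. Both $m/(\eta+c)$ and its reciprocal are at most $\mathbb E[e^\ell\mid X_0,X_t]$. Lemma 1 and Hölder's inequality therefore give
$$\|m\|_p\le C_p(\eta+c),\qquad\|V\|_p\le C_pv,\qquad v:=\frac1{Nt^{k/2}}\Big(1+\frac\eta{(\eta+c)^2}\Big). \tag{15}$$
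Combining (10) and (13)–(15),
$$\mathcal B+\mathcal V\le C(c_1/c)^\rho\Big(1+\mathbb E\frac\eta{(\eta+c)^2}\Big). \tag{16}$$
Since $0<\rho<1$, we have $\int_0^{c_\alpha}(c_1/c)^\rho dc\le C/\Lambda$, and
$$\int_0^{c_\alpha}\Big(\frac{c_1}c\Big)^\rho\frac{\eta\,dc}{(\eta+c)^2}\le C\Psi(\eta),\qquad\Psi(\eta):=\min\Big\{\Big(\frac{c_1}\eta\Big)^\rho,\frac1{\Lambda\eta}\Big\}. \tag{17}$$
The first bound in the minimum follows by substituting $c=\eta u$. The second follows from $\eta/(\eta+c)^2\le1/\eta$.

### C.4 The Terminal Term

Take $t=\alpha$ in the peer game, so that $\Lambda\ge1$. We show that $\mathcal E\le C\,\mathbb Ev$. Use
$$u-1-\log u\le(u-1)^2+\mathbf 1\{u<1/2\}\log(1/u)$$
with $u=U/m$. Since $U\ge cA$,
$$\mathcal E\le2\,\mathbb EV+\mathbb E\Big[\frac{2m}c;\,U<\frac m2\Big]+\mathbb E\Big[\log\frac1A;\,A<\frac12\Big]. \tag{18}$$

We use the following bound [19]. An average of $N$ i.i.d. non-negative variables with mean one and second moment $\sigma^2$ is below $1/2$ with probability at most $e^{-N/(8\sigma^2)}$.

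In particular, $\mathbb P(U<m/2\mid X_t)\le CV^2$. Given $X_0$, the middle term of (18) is then at most $C(1+\eta/c)v^2$, by (15). This is at most $Cv$, because
$$(1+\eta/c)v\le\frac1\Lambda+\frac2{c\Lambda}=\frac1\Lambda+2L^2\alpha\le3.$$

For the last term, condition on $X_0=x$. The same tail bound and Lemma 1 give $\mathbb P(A<1/2)\le C\Lambda^{-4}$. It suffices to prove
$$\|\log_+(1/A)\|_2\le C(1+\log\Lambda), \tag{19}$$
since Cauchy–Schwarz then bounds the term by $C/\Lambda$.

Let $r\sqrt\alpha$ be the distance from $x$ to the nearest training point. Assumption 1 gives $\mathbb P(r>u)\le e^{-u^k/a}$. Keeping only this point in $A$,
$$\log\frac1A\le\log\Lambda+\log J+\frac{r^2}2+r|\xi|,\qquad J=\frac{\alpha^{-k/2}\mu_\alpha(X_\alpha)}{\phi_\alpha(X_\alpha-x)},$$
where $\xi$ is standard normal and independent of $r$.

Define $J_u$ like $J$, with $\mu$ restricted to $B(x,u\sqrt\alpha)$. Then $\mathbb EJ_u\le au^k$. By Lemma 1,
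$$\mathbb E[1-J_u/J]=\mathbb P(|X'-x|>u\sqrt\alpha)\le Ce^{-u}.$$
Two applications of Markov's inequality give
$$\mathbb P(J>e^u)\le\mathbb P(J_u<J/2)+\mathbb P(J_u>e^u/2)\le C(1+u^k)e^{-u}.$$
This proves (19).

### C.5 Conclusion of the Proof

**Part 1.** At $t=\alpha$, put $u=c_\alpha/\eta$. By (10),
$$\frac{\eta}{\Lambda(\eta+c_\alpha)^2}=\Big(\frac{c_1}{\eta}\Big)^\rho\frac{u^{1-\rho}}{(1+u)^2}.$$
Hence $v\le1/\Lambda+\Psi(\eta)$, and (12) is at most $c_1/\pi+C/\Lambda+C\,\mathbb E\Psi(\eta)$. Finally, $\Psi(\eta)\le\min\{1,\Psi(\eta)\}+c_1/\eta$, and $\mathbb E[c_1/\eta]=c_1/\pi=L^k/n_y$.

**Part 2.** Now $A=1$ and $U\ge c$, so $\mathcal E\le1/c_\alpha$. By (14),
$$\mathcal V\le\frac3{cN}\,\mathbb E\frac{\kappa(X',X_t)\eta'}{m^2}. \tag{20}$$
Thus (16) holds without the summand $1$. Use the first bound in (17) and let $\alpha\downarrow0$. The path divergences increase to the divergence on $(0,T]$. Data processing under the map taking a path to its limit gives the claim.

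**Part 3.** Neither (12) nor (20) uses Assumption 1. By (11), with $t_1=L^{-2}$,
$$\int_{c_1}^\infty\mathcal B\,dc\le\int_0^\infty\mathbb E\Big[\frac1{\eta_{t_1}+c}-\frac1{\eta+c}\Big]dc=\frac1\pi\mathbb E_\mu[\eta\log\eta-\eta_{t_1}\log\eta_{t_1}].$$
This tends to zero as $L\to\infty$, by martingale convergence and bounded convergence.

In (20), use $m\ge(1+c)\eta_t$. Then apply (9), which needs no regularity, with $P$ in place of $\mu$:
$$\mathcal V\le\frac3{cN\pi(1+c)^2}\iint\frac{\phi_t(z-x)^2}{P_t(z)}\,dz\,P(dx)\le\frac{3e}{cN\pi(1+c)^2}\int\frac{P(dx)}{P(B(x,\sqrt t))}.$$
Partitioning $\mathcal X$ into sets of diameter at most $\sqrt t$ bounds the last integral by $C_dt^{-d/2}$. By (10) with $k=d$, we get $\int\mathcal V\,dc\le C_dc_1^\rho/\pi$, which tends to zero. Conclude as in part 2. ∎

## D Proof of Theorem 3

We keep the notation of Appendix C. A large constant $\Gamma$ and a small constant $\zeta\le1/3$ are chosen below, depending only on $a$ and $k$. We assume $\Gamma\sqrt\alpha\le1/L$.

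### D.1 A Hypercube of Perturbations

Let $r:\mathcal X\to[\Gamma\sqrt\alpha,1/L]$ be bounded away from zero. Let $\epsilon:\mathcal X\to(0,1]$ have an $L$-Lipschitz logarithm. Vitali's lemma gives finitely many disjoint balls $B_j=B(z_j,r_j)$, with $z_j\in\mathcal X$ and $r_j=r(z_j)$, whose fivefold enlargements cover $\mathcal X$.

Put $\epsilon_j=\epsilon(z_j)$ and $w_j=\epsilon_j^2P(B_j)$. On each enlargement, $\eta$ and $\epsilon$ vary by bounded factors. Hence
$$P(B_j)\asymp\eta(z_j)r_j^k/\pi,\qquad\sum_jw_j\ge C^{-1}\mathbb E_P\epsilon^2.$$

Let $g_u(x)=(1-|x-z_j|/u)_+$. Define $f_j=g_{\theta r_j}-\gamma_jg_{r_j}$, with $\gamma_j$ chosen so that $\int f_j\,dP=0$. Assumption 1 gives $\gamma_j\le2e^2a^2(2\theta)^k$, which is at most $1/4$ for a small constant $\theta$. Thus $f_j$ is supported in $B_j$, is bounded by one, is $C/r_j$-Lipschitz, and is at least $1/4$ on $B(z_j,\theta r_j/2)$. In particular, $\int f_j^2dP\asymp P(B_j)$.

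For a sign vector $\tau$, set
$$f_\tau=\zeta\sum_j\tau_j\epsilon_jf_j,\qquad P^\tau=(1+f_\tau)P.$$

**Lemma 2.** *If $\Gamma$ is large enough, then $d_H^2(P^\tau_\alpha,P^{\tau'}_\alpha)\ge C^{-1}\zeta^2\sum_{j:\tau_j\ne\tau'_j}w_j$.*

*Proof.* Let $f=f_\tau-f_{\tau'}$, and let $\Sigma$ denote the sum in the statement. Then $\mathbb Ef(X_0)^2\ge C^{-1}\zeta^2\Sigma$. The density of $P^\tau_\alpha$ with respect to $P_\alpha$ is $1+\mathbb E[f_\tau(X_0)\mid X_\alpha]\le2$. Therefore
$$8d_H^2\ge\mathbb E\big(\mathbb E[f(X_0)\mid X_\alpha]\big)^2\ge\mathbb Ef(X_0)^2-\mathbb E\big(f(X_0)-f(X')\big)^2.$$
The second inequality holds because the conditional mean is the best predictor from $X_\alpha$.

At most two bumps contribute to $f(X_0)-f(X')$. The subtracted term is thus at most
$$C\zeta^2\sum_{j:\tau_j\ne\tau_j'}\frac{\epsilon_j^2}{r_j^2}\,\mathbb E\big[|X_0-X'|^2(\mathbf 1_{B_j}(X_0)+\mathbf 1_{B_j}(X'))\big].$$
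By exchangeability under $\mu$ and $\eta'\le\eta e^\ell$, each expectation is at most $2\,\mathbb E[|X_0-X'|^2e^\ell\mathbf 1_{B_j}(X_0)]$. Lemma 1 bounds this by $C\alpha P(B_j)$. The subtracted term is therefore at most $C\Gamma^{-2}\zeta^2\Sigma$, with $C$ independent of $\Gamma$. For $\alpha=0$ it is absent. ∎

Suppose now that sign vectors differing in one coordinate give observation laws within total variation $1/2$. Given an estimator $\hat q$, let $\hat\tau$ minimize $d_H(P^{\hat\tau}_\alpha,\hat q)$. Then
$$D_{KL}(P^\tau_\alpha\|\hat q)\ge d_H^2(P^\tau_\alpha,\hat q)\ge\tfrac14d_H^2(P^\tau_\alpha,P^{\hat\tau}_\alpha).$$
For uniform $\tau$, each coordinate of $\hat\tau$ is wrong with probability at least $1/4$. By Lemma 2,
$$\text{risk}\ge C^{-1}\zeta^2\,\mathbb E_P\epsilon^2. \tag{21}$$

It remains to realize each $P^\tau$ as the class-$y$ law of a member of $\mathcal U(\Pi)$, and to check the total variation condition. Total variation is at most $d_H$, and $d_H^2$ is subadditive over independent observations. So for small $\zeta$ it suffices to bound the sample size times the one-observation $d_H^2$ by $C\zeta^2$.

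### D.2 Choice of the Perturbations

**Part 1, class term.** Take
$$r=\max\big\{\Gamma\sqrt\alpha,\ \min\{L^{-1},(NL^2\eta)^{-1/(k+2)}\}\big\},\qquad\epsilon^2=\min\{1,(N\eta r^k)^{-1}\}.$$
Checking the three cases for $r$ shows that $\epsilon\le Lr$, and that $\epsilon^2$ is the integrand in $R_y(\Gamma^2\alpha)$. Hence $\log\epsilon$ is $L$-Lipschitz and $f_\tau$ is $C\zeta L$-Lipschitz.

Multiply the class-$y$ part of $\Pi$ by $1+f_\tau$, and leave the other classes unchanged. The marginal becomes $(1+\eta f_\tau)\mu$. Each log class probability changes by a $C\zeta L$-Lipschitz function, since $\eta$ is itself $L$-Lipschitz. So the new law lies in $\mathcal U(\Pi)$ for small $\zeta$. For neighbors differing at $j$,
$$Nd_H^2\le C\zeta^2N\epsilon_j^2\eta(z_j)r_j^k\le C\zeta^2.$$
Now (21) gives the first term of $R_y(\alpha)$, up to a constant factor.

**Part 1, pooled term.** Take $r=\Gamma\sqrt\alpha$ and $\epsilon^2=(Nr^k)^{-1}$. Multiply all of $\Pi$ by $1+f_\tau$ and renormalize. The class probabilities $\eta_{y'}$ are unchanged, the law lies in $\mathcal U(\Pi)$, and class $y$ has law $P^\tau$.

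Renormalization is a radial projection of square-root densities whose norms are bounded below. It therefore increases $d_H$ by at most a constant factor. For neighbors, $Nd_H^2\le C\zeta^2N\epsilon^2r^k=C\zeta^2$. So (21) gives the second term of $R_y(\alpha)$. Taking the larger of the two bounds proves part 1.

**Part 2.** Use the same embedding as for the pooled term, with $r=\Gamma\sqrt\alpha$ and $\epsilon^2=\min\{1,(N\eta r^k)^{-1}\}$. The observations now come from $P^\tau$. For neighbors, $n_yd_H^2\le C\zeta^2n_yw_j\le C\zeta^2$, and (21) gives the claim. The inequality $R_y\le2R_y^{sep}$ follows from $\eta\le1$ and $N\alpha^{k/2}\ge1$.

**Part 3.** Use the construction for the class term with $\alpha=0$, and also multiply every other class by $1-\eta f_\tau/(1-\eta)$. The marginal is then $\mu$ for every $\tau$, so revealing it gives no information. Since $\eta\le1/2$, the function $\eta/(1-\eta)$ is bounded by one and is $4L$-Lipschitz. Membership in $\mathcal U(\Pi)$ and the bound $Nd_H^2\le C\zeta^2$ follow as before, and (21) gives $R^0_y/C$. ∎
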